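# HOW MUCH DELAY CAN STOCHASTIC APPROXIMATION WITH HEAVY TAILED NOISE TOLERATE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We find the critical growth rate of communication delays for stochastic approximation of a monotone max-norm contraction having a scaling limit. The noise has martingale, fractional Brownian and symmetric $\alpha$-stable components, the stepsizes are of order $n^{-\kappa}$, and the delays are deterministic and at most $n^\lambda$. A spectral radius condition on the contraction defines an index $\alpha^*\in(\alpha,\infty]$. For $\lambda<\kappa\alpha^*$ the iterates converge in $\xi$th mean for every $\xi<\alpha$. For $\kappa\alpha^*<\lambda\le1$, rotationally invariant stable noise and suitable delays produce polynomial growth along a subsequence, whose worst exponent we determine. In this range, Q-learning with nondegenerate stable reward noise can be driven to $+\infty$ in probability on every finite decision process with a fixed number of actions per state, even though all messages arrive in order.

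**Key words:** stochastic approximation, heavy tailed noise, unbounded delays, max-norm contraction, Q-learning, convergence in $\xi$th mean

## 1 Introduction

The object of this paper is the distributed fixed point iteration in $\mathcal R^d$ given by

$$x_{n+1}(i)=x_n(i)+a(n)\,[F_i(x_n^i)-x_n(i)+W_{n+1}(i)],\qquad 1\le i\le d. \tag{1}$$

Here $x_0$ is deterministic, and $x_n^i:=(x_{n-\tau_{ij}(n)}(j))_{j\le d}$ is the outdated copy of the iterate used by processor $i$. The noise is that of Anantharam and Borkar [2]:

$$W_{n+1}=M_{n+1}+R(n)B_{n+1}+D(n)S_{n+1}+\zeta_{n+1}.$$

With $\|\cdot\|$ denoting the max-norm and all processes adapted to a filtration $\{\mathcal F_n\}$, the standing assumptions are:

- $F$ is monotone for the componentwise order, $\|F(x)-F(y)\|\le\beta\|x-y\|$ with $0<\beta<1$, and $F_\infty(x):=\lim_{c\uparrow\infty}F(cx)/c$ exists. The fixed point of $F$ is $x^*$.
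- $\{B_n\}$ are the unit increments of a fractional Brownian motion with any Hurst parameter in $(0,1)$. The matrices $R(n)$ are deterministic and bounded.
- $\{S_n\}$ are i.i.d. symmetric $\alpha$-stable vectors, $1<\alpha<2$, with $S_{n+1}$ independent of $\mathcal F_n$. The matrices $D(n)$ are bounded.
- $\{\zeta_n\}$ is bounded by a constant and tends to zero a.s.
- $\{M_n\}$ are martingale differences with $E[\|M_{n+1}\|^2\mid\mathcal F_n]\le C(1+\|x_n\|^2+\sum_i\|x_n^i\|^2)$.
- $a(n)\in(0,1]$ is non-increasing and $\Theta(n^{-\kappa})$, with $\frac12<\kappa\le1$.

For $0<\lambda\le1$, call the delays *$\lambda$-admissible* if they are deterministic integers with $0\le\tau_{ij}(n)\le n^\lambda$ and $n-\tau_{ij}(n)\to\infty$. Such delays cannot react to the noise, so they cannot seek out its outliers. Call them *in order* if each $n-\tau_{ij}(n)$ is non-decreasing.

Without delays, [2] proves convergence in mean under the condition

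(†) $\ \sup_nE[\|x_n\|^\xi]<\infty$, where $1<\xi<\alpha$,

and derives (†) from a scaling test in the style of [6]. Section 7 of [2] discusses bounded delays, singles out max-norm contractions, and notes that the bound on the delays can be partly relaxed. For noise of finite variance no bound is needed: Tsitsiklis [17] proved a.s. convergence whenever $n-\tau_{ij}(n)\to\infty$. We show that this fails under stable noise, and determine how far the relaxation can go.

For $u\in\mathcal R^d_+$ put $G^\pm(u):=\pm F_\infty(\pm u)$. Say that $G:\mathcal R_+^d\to\mathcal R_+^d$ is a *$p$-contraction* if some nonnegative matrix $A$ of spectral radius less than one satisfies

$$G_i(u)^p\le\sum_jA_{ij}u_j^p\qquad\text{for all } u\in\mathcal R^d_+ \text{ and all } i. \tag{2}$$

Let $p^*$ be the infimum of those $p\ge1$ for which both $G^+$ and $G^-$ are $p$-contractions. It is finite, as the choice $A_{ij}=\beta^p$ shows. Define

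$$\alpha^*:=\frac{\alpha(p^*-1)}{p^*-\alpha}\ \text{ if }p^*>\alpha,\qquad\alpha^*:=\infty\ \text{ otherwise.}$$

When $\lambda>\kappa\alpha^*$, define also

$$\gamma(\lambda):=(\lambda-\kappa\alpha^*)\Big(\frac1\alpha-\frac1{p^*}\Big)=(\lambda-\kappa)\Big(\frac1\alpha-\frac1{p^*}\Big)-\kappa\Big(1-\frac1\alpha\Big). \tag{3}$$

We use the same formula at $\lambda=\kappa\alpha^*$, where it gives zero.

**Theorem 1**

(i) If $\lambda<\kappa\alpha^*$, then for all $\lambda$-admissible delays and all $1<\xi<\alpha$,
$$E[\|x_n-x^*\|^\xi]\to0.$$

(ii) Let $\kappa\alpha^*<\lambda\le1$ and $\epsilon>0$. If $M_n\equiv0$, then $E\|x_n\|=O(n^{\gamma(\lambda)+\epsilon})$ for all $\lambda$-admissible delays.

(iii) Let $\kappa\alpha^*<\lambda\le1$ and $\epsilon>0$. Suppose $W_n=S_n$ and, for some $c>0$,
$$P(\min_iS_1(i)\ge y)\ge cy^{-\alpha},\qquad y\ge1. \tag{4}$$
(This holds for rotationally invariant stable noise.) Then there are $\lambda$-admissible delays for which
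$$\limsup_{n\uparrow\infty}P(\|x_n\|\ge n^{\gamma(\lambda)-\epsilon})>0.$$

Thus $\kappa\alpha^*$ is the critical exponent for each individual $F$. Three cases are worth noting.

1. *Affine maps:* Here $p^*=1$ and $\alpha^*=\infty$. Policy evaluation therefore converges in mean under all admissible delays.

2. *Unrestricted delays ($\lambda=1$):* If $\kappa\alpha\ge1$, part (i) always applies. If $\kappa\alpha<1$, part (i) applies when $p^*<\alpha(1-\kappa)/(1-\kappa\alpha)$, and part (iii) when this inequality is reversed.

3. *Q-learning:* Let $i$ range over the state-action pairs of a finite Markov decision process with $m\ge2$ actions in each state, rewards $\bar r$ and transition kernel $\Gamma$. Let
$$F_i(Q)=\bar r(i)+\beta\sum_s\Gamma(i,s)\max_bQ(s,b).$$
By Jensen's inequality, (2) holds for $G^\pm$ with $A_{i,(s,b)}=\beta^p\Gamma(i,s)$, whose row sums are $m\beta^p$. Conversely, test (2) for $G^+$ on the indicator of the pairs with action $b$, and sum over $b$. This shows that every row sum of $A$ is at least $m\beta^p$. Hence, whatever the rewards and transitions,
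$$p^*=\max\Big(1,\ \frac{\log m}{\log(1/\beta)}\Big). \tag{5}$$
For instance, $m=2$, $\beta=0.9$, $\alpha=1.2$ and $\kappa=0.6$ give $\kappa\alpha^*\approx0.747$.

In the last case much more can be said. Consider

$$Q_{n+1}(i)=Q_n(i)+a(n)\Big[\bar r(i)+S_{n+1}(i)+\beta\sum_s\Gamma_n(i,s)\max_bQ_{n-\tau_b(n)}(s,b)-Q_n(i)\Big]. \tag{6}$$

Either $\Gamma_n=\Gamma$, or $\Gamma_n(i,\cdot)$ is the point mass at a state drawn from $\Gamma(i,\cdot)$, the draws being independent of each other and of $\{S_n\}$. Both versions are instances of (1).

**Theorem 2** In (6), suppose that no nonzero linear functional of $S_1$ vanishes a.s. Let $\kappa\alpha^*<\lambda\le1$, with $p^*$ as in (5), and let $0\le\eta<\gamma(\lambda)$. There are $\lambda$-admissible in-order delays, not depending on the states, rewards or transitions, with the following properties. For $1<\xi<\alpha$,

$$E[\|Q_n\|^\xi]^{1/\xi}=O(n^\eta). \tag{7}$$

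For some constants $c,C_0>0$, every $i$ and every $y>0$,

$$\liminf_{n\uparrow\infty}P(Q_n(i)>yn^\eta-C_0)\ge1-\exp(-cy^{-\alpha}). \tag{8}$$

For $\eta>0$, every component tends to $+\infty$ in probability, at the exact order $n^\eta$. For $\eta=0$, (†) holds, but the iterates do not converge to the fixed point even in probability. So neither the stability test of [2] nor its convergence theorem under (†) extends past $\lambda=\kappa\alpha^*$.

Delays under noise of finite variance are treated in [17], [5], [4] and [14]. The last of these extends the scaling test to unbounded random delays. For heavy tailed noise without delays, [7] gives finite time bounds and [12] gives sharp stepsize conditions for a.s. convergence. Delays and heavy tails occur together in [15] and [18], which bound the complexity of asynchronous gradient methods designed for such noise. We know of no earlier threshold or counterexample of the above kind for (1).

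Several ingredients have precedents. For $p=1$, (2) is the type of condition used by Chazan and Miranker [8] and Baudet [3] for noiseless asynchronous iterations. The upward bias that maximization causes in Q-learning was pointed out in [16]. The equation $m\beta^p=1$ behind (5) is familiar from max-type recursions on trees [1], [11]. The delays in Theorem 2 follow the edges of a de Bruijn graph [9].

Section 2 collects preliminaries, and section 3 proves the moment bounds. Section 4 contains the main step of the lower bound: when (2) fails, finitely many evaluations of $F_\infty$ can transmit an outlier from any one of many inputs with limited loss. Section 5 proves Theorem 1, section 6 proves Theorem 2, and section 7 discusses their scope.

Below, $c$ and $C$ are positive constants whose values may change. We write $|\cdot|_p$ for the $\ell^p$ norm and $\mathbf 1$ for the vector of ones. Powers, positive parts and inequalities of vectors are componentwise.

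## 2 Preliminaries

Translation does not alter $F_\infty$, so through section 5 we take $x^*=0$. The maps $F(c\,\cdot)/c$ are equi-Lipschitz, and therefore converge to $F_\infty$ uniformly on compacts. The limit is monotone, positively homogeneous and $\beta$-Lipschitz.

Put

$$\pi_n:=\prod_{k<n}(1-a(k)),\qquad w_{n,l}:=a(l)\prod_{l<k<n}(1-a(k))\quad(l<n),$$

and $w_{n,l}:=0$ for $l\ge n$. Then $\sum_lw_{n,l}=1-\pi_n$, and both $\pi_n$ and $\max_lw_{n,l}$ tend to zero. Separating out the averaged noise as in [17], we have

$$x_n(i)=U_n(i)+\sum_lw_{n,l}F_i(x_l^i),\qquad U_n:=\pi_nx_0+\sum_lw_{n,l}W_{l+1}. \tag{9}$$

To iterate (9), we use auxiliary random sequences, whose law is denoted by $\tilde P$. A *backward chain* from $n$ is a sequence $n=N_0>L_0\ge N_1>L_1\ge\cdots$ with two properties:

- Given its history up to $N_k$, it stops with probability $\pi_{N_k}$ and has $L_k=l$ with probability $w_{N_k,l}$.
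- It satisfies $N_{k+1}\ge L_k-\max_{i,j}\tau_{ij}(L_k)$.

An event concerning $N_k$ or $L_k$ includes the requirement that this variable is defined.

**Lemma 1** Fix $\lambda$-admissible delays. The following hold as $n\uparrow\infty$, uniformly over backward chains from $n$.

(a) For fixed $k$ and $t$, $\tilde P(N_k\le t)\to0$ and $\max_l\tilde P(L_k=l)\to0$.

(b) If $\max(\lambda,\kappa)<\lambda'<1$ and $0<\theta<1$, then $\sum_k\theta^k\tilde P(L_k<n-n^{\lambda'})$ decays faster than any power of $n$.

**Proof** (a) Since $l-\tau_{ij}(l)\to\infty$, the event $N_{k+1}\le t$ confines $L_k$ to a fixed finite set. Also, for every $t$,
$$\tilde P(L_k=l)\le\tilde P(N_k\le t)+\sup_{t'>t}\max_{l'}w_{t',l'}.$$
Both claims follow by induction on $k$.

(b) Let $\epsilon=(\lambda'-\max(\lambda,\kappa))/3$ and $s=\lceil n^{\kappa+\epsilon}\rceil$. The terms with $k>n^\epsilon$ are negligible. For each $k$,
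$$\tilde P(N_k-L_k>s)\le(1-a(n))^s\le e^{-cn^\epsilon}.$$
If none of these events occurs for $k\le n^\epsilon$, then for all such $k$ and large $n$ we have $n-L_k\le(n^\epsilon+1)(s+n^\lambda)\le n^{\lambda'}$. □

Both lower bounds use *blocks*. These are integer intervals $I=[s,e)\subset[n/2,2n]$ of length $\Theta(n^\kappa\log^2n)$, where $\kappa<1$. We call $e$ the *end* of $I$. For a block,

$$1-\sum_{l\in I}w_{e,l}=\prod_{l\in I}(1-a(l))\le\epsilon_n:=e^{-c\log^2n}. \tag{10}$$

Moreover $w_{e,l}\le Cn^{-\kappa}$ on $I$, and

$$w_{e,l}\ge cn^{-\kappa}\quad\text{for the last }\lceil n^\kappa\rceil\text{ times }l\in I. \tag{11}$$

When $W_n=S_n$, (9) and the contraction property also give the crude bound

$$\max_{t\le n}\|x_t\|\le Z_n:=C\Big(1+\sum_{l\le n}\|S_l\|\Big). \tag{12}$$

The same bound holds for (6). Note that $E[Z_n^\xi]^{1/\xi}=O(n)$ for $1\le\xi<\alpha$.

The next lemma converts the failure of (2) into a positive statement.

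**Lemma 2** Let $G=G^+$ and $1\le p<q$. Suppose $G$ is not a $q$-contraction. Then there are $\theta\in(0,1)$, a vector $v\ge0$ with nonempty support $J$, and finitely valued random vectors $X^i\ge0$, $i\in J$, such that

$$G_i(X^i)\ge v_i\ \text{ a.s.},\qquad E[X^i(j)^p]^{1/p}\le\theta v_j\ \text{ for all }j.$$

**Proof** For $z\ge0$ let $f_i(z):=G_i(z^{1/q})^q$. Let $\hat f_i(z)$ be the supremum of $\sum_lf_i(y^l)$ over finite decompositions $z=\sum_ly^l$ with $y^l\ge0$.

The set $\{(y,f_i(y)):y\ge0,\ |y|_1=1\}$ has a compact convex hull that misses the origin, so it generates a closed convex cone. Hence the supremum is attained and $\hat f_i$ is upper semicontinuous. Being nonnegative, homogeneous and superadditive, $\hat f_i$ is also monotone and concave.

Consider the increasing sequence $z^0=0$, $z^{k+1}=\mathbf 1+\hat f(z^k)$. Suppose it has a finite limit $z$. This is an interior point of the orthant, so $z=\mathbf 1+\hat f(z)$. Let the rows of $A$ be supergradients of the $\hat f_i$ at $z$. Homogeneity gives
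$$Az=\hat f(z)=z-\mathbf 1,\qquad 0\le f(y)\le\hat f(y)\le Ay\quad(y\ge0).$$
Thus $A$ is nonnegative with spectral radius less than one, and $G$ is a $q$-contraction, contrary to hypothesis.

The sequence is therefore unbounded. Let $z$ now denote a limit point of $z^k/\|z^k\|$. From $z^k\le\mathbf 1+\hat f(z^k)$ and upper semicontinuity, $z\le\hat f(z)$. Let $J$ be the support of $z$, and put $\bar v=z^{1/q}$.

For $i\in J$, take an optimal decomposition $z=\sum_ly^l$. Let $Y^i$ equal $(z_iy^l/f_i(y^l))^{1/q}$ with probability $f_i(y^l)/\hat f_i(z)$, omitting terms of probability zero. Then
$$G_i(Y^i)=\bar v_i,\qquad E[Y^i(j)^q]\le\bar v_j^q.$$
In particular $Y^i$ vanishes off $J$. For $j\in J$, strictness in Jensen's inequality shows that either $Y^i(j)\equiv\bar v_j$ or $E[Y^i(j)^p]^{1/p}<\bar v_j$. In both cases, for small $\epsilon\in(0,\min_J\bar v_j)$,
$$E[((Y^i(j)-\epsilon)^+)^p]^{1/p}\le\bar v_j-\epsilon.$$
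On the other hand, the contraction property gives $G_i((Y^i-\epsilon\mathbf 1)^+)\ge\bar v_i-\beta\epsilon$. The claim follows with
$$v=(\bar v-\epsilon\mathbf 1)^+,\qquad\theta=\max_{i\in J}\frac{\bar v_i-\epsilon}{\bar v_i-\beta\epsilon},\qquad X^i=\theta\,(Y^i-\epsilon\mathbf 1)^+.\qquad\square$$

## 3 Moment estimates

In this section the delays are $\lambda$-admissible, $p>\max(p^*,\alpha)$ and $1<\xi<\alpha$. We first bound $\|x_n\|^p$ pathwise by a deterministic linear combination of the $\|U_t\|^p$.

**Lemma 3** There are deterministic $c_{n,t}\ge0$ such that

$$\|x_n\|^p\le C+C\sum_{t\le n}c_{n,t}\|U_t\|^p. \tag{13}$$

These numbers, together with $\bar c_{n,l}:=\sum_tc_{n,t}w_{t,l}$, satisfy:

(a) $\sum_l\bar c_{n,l}\le\sum_tc_{n,t}\le C$.

(b) For fixed $t$, $c_{n,t}\to0$ and $\bar c_{n,t}\to0$.

(c) If $\max(\lambda,\kappa)<\lambda'<1$, then $\sum_{l<n-n^{\lambda'}}\bar c_{n,l}$ decays faster than any power of $n$.

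**Proof** The map $G^+$ is a $q$-contraction for some $q\le p$. Enlarging $A$ slightly, we may assume its entries positive. Normalizing by its Perron vector puts (2), with exponent $q$, in the form
$$(G_i^+(u)/v_i)^q\le\rho^q\sum_j\Lambda_{ij}(u_j/v_j)^q,$$
where $v>0$, $\rho<1$, and $\Lambda$ is a stochastic matrix with positive entries. By Jensen's inequality this also holds with $p$ in place of $q$.

On the orthant, $F_i(u)^p=G_i^+(u)^p+o(\|u\|^p)$ as $\|u\|\to\infty$. Since $\Lambda$ has positive entries, there is $\rho'<1$ with
$$(F_i(u)/v_i)^p\le C+\rho'\sum_j\Lambda_{ij}(u_j/v_j)^p,\qquad u\ge0.$$

Put $z_n(i)=(x_n(i)^+/v_i)^p$. In (9), use $F(x)\le F(x^+)$, the inequality $(s+t)^p\le(1+\epsilon)s^p+C_\epsilon t^p$, and Jensen's inequality. For some $\theta<1$ this gives
$$z_n(i)\le C(1+\|U_n\|^p)+\theta\sum_lw_{n,l}\sum_j\Lambda_{ij}\,z_{l-\tau_{ij}(l)}(j).$$

Define a backward chain by taking $i_0=i$, drawing $i_{k+1}$ from row $i_k$ of $\Lambda$, and setting $N_{k+1}=L_k-\tau_{i_ki_{k+1}}(L_k)$. Iterating the last inequality yields
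$$z_n(i)\le C\sum_k\theta^k\sum_t\tilde P(N_k=t)\,(1+\|U_t\|^p).$$
The negative parts are bounded in the same way, using $G^-$.

Let $c_{n,t}$ be the sum of $\sum_k\theta^k\tilde P(N_k=t)$ over the $2d$ chains so obtained. Then (13) and (a) hold. The corresponding sum with $\tilde P(L_k=l)$ equals $\bar c_{n,l}$, so (b) and (c) follow from Lemma 1. □

Define

$$r:=\frac{\xi(p-1)}{p-\xi}>1,\qquad\psi_n:=\sum_{l<n}a(l)^{\xi(1-1/p)}\,\bar c_{n,l}^{\,\xi/p}.$$

Observe that $r\uparrow\alpha^*$ as $p\downarrow\max(p^*,\alpha)$ and $\xi\uparrow\alpha$.

**Lemma 4** We have $\|x_n\|\le C+V_n$, where $V_n\ge0$ and

$$E[V_n^\xi]\le o(1)+C\psi_n\Big(1+\max_{t<n}E[\|x_t\|^\xi]\Big). \tag{14}$$

If $M_n\equiv0$, the maximum can be omitted. If $\lambda<\kappa r$, then $\psi_n\to0$. If $\lambda>\kappa r$, then $\psi_n=O(n^{(\lambda-\kappa r)(1-\xi/p)+\epsilon})$ for every $\epsilon>0$.

**Proof** Give arrays $y=(y_t(i))_{t\le n,\,i\le d}$ the weighted $L^p$ norm $\|y\|_{(n)}:=(\sum_tc_{n,t}|y_t|_p^p)^{1/p}$. By (13), we may take $V_n=C\|U\|_{(n)}$. Write $U=U'+U''$, where
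$$U''_t=\sum_lw_{t,l}\Delta_{l+1},\qquad\Delta_{l+1}=M_{l+1}+D(l)S_{l+1}.$$

Consider $U'$. The covariances of $\{B_l\}$ are bounded and tend to zero with the lag, while $\sum_lw_{t,l}\le1$ and $\max_lw_{t,l}\to0$. So the Gaussian vector $\sum_lw_{t,l}R(l)B_{l+1}$ has variance tending to zero, and hence tends to zero in $p$th mean. The terms involving $x_0$ and $\zeta$ do so too, by bounded convergence. Lemma 3(a),(b) now gives $E[\|U'\|_{(n)}^p]\to0$.

The array $U''$ is the sum over $l<n$ of the martingale differences $(w_{t,l}\Delta_{l+1})_{t\le n}$. Since $w_{t,l}^p\le a(l)^{p-1}w_{t,l}$, the $l$th difference has norm at most
$$Ca(l)^{1-1/p}\,\bar c_{n,l}^{\,1/p}\,\|\Delta_{l+1}\|.$$
Because the delays are deterministic, conditional Jensen's inequality gives
$$E[\|\Delta_{l+1}\|^\xi]\le C\Big(1+\max_{t\le l}E[\|x_t\|^\xi]\Big).$$
These moments are finite by induction, and the maximum is not needed if $M_n\equiv0$. The inequality in the appendix now proves (14).

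Finally, by Hölder's inequality, the indices in a set $I$ contribute at most

$$\Big(\sum_{l\in I}a(l)^r\Big)^{1-\xi/p}\Big(\sum_{l\in I}\bar c_{n,l}\Big)^{\xi/p} \tag{15}$$

to $\psi_n$. There are three cases.

- If $\kappa r>1$, apply (15) to $I=[l_0,n)$ with $l_0$ large, and Lemma 3(b) to $l<l_0$. This gives $\psi_n\to0$.
- If $\kappa r\le1$ and $\lambda<1$, split the indices at $n-n^{\lambda'}$, where $\max(\lambda,\kappa)<\lambda'<1$. By (15) and Lemma 3(c), $\psi_n\le Cn^{(\lambda'-\kappa r)(1-\xi/p)}$. Since $\kappa<\kappa r$, both claims follow on taking $\lambda'$ close to $\max(\lambda,\kappa)$.
- If $\kappa r<1=\lambda$, apply (15) to $I=[0,n)$. □

## 4 Circuits

Assume the hypotheses of Lemma 2, and let $v$, $J$, $\theta$ and $X^i$ be as there. Vectors in $\mathcal R^J$ are extended by zero outside $J$.

A *circuit* has $H$ inputs $y^1,\dots,y^H\in\mathcal R^J$ and $H'\ge1$ further *nodes*, computed successively by

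$$y^t(i)=\sum_{\mathbf s}\mu_i^t(\mathbf s)\,F_{\infty,i}(y^{\mathbf s}),\qquad i\in J,\quad H<t\le H+H'. \tag{16}$$

Here $\mathbf s=(s_j)$ ranges over $\{1,\dots,t-1\}^J$, each $\mu_i^t$ is a fixed probability vector, and $y^{\mathbf s}(j):=y^{s_j}(j)$. The last node is the *output*. In *test* $\omega\in\{1,\dots,H\}$, input $\omega$ equals $v$ and the other inputs vanish.

**Lemma 5** There is $c_1>0$ such that, for every $H$, some circuit with $H$ inputs has output at least $c_1H^{-1/p}v$ in every test.

**Proof** For $i\in J$, let $\mathcal C_i$ consist of those $\phi\in\mathcal R_+^H$ for which some circuit has $i$th output component at least $\phi(\omega)v_i$ in test $\omega$, for all $\omega$. Circuits on the same inputs can be listed one after another and followed by a new node. This gives three rules.

1. *$\mathcal C_i$ is convex.* Let the new node use a mixture of the distributions $\mu_i$ of the two outputs.

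2. *If $\phi_j\in\mathcal C_j$ for all $j\in J$, then the function $\omega\mapsto G_i((\phi_j(\omega)v_j)_{j\in J})/v_i$ lies in $\mathcal C_i$.* Let the new node read component $j$ from the $j$th output, and use monotonicity.

3. *If $|\phi|_1\le c_0:=\min_{i\in J}G_i(v)/v_i$, then $\phi\in\mathcal C_i$.* Use a mixture of the rules "read every component from input $\omega$". Here $c_0>0$, because $X^i\le Cv$ and $G_i(X^i)\ge v_i$.

Let $\mathcal H(z)$ be the statement that every $\phi\ge0$ with $|\phi|_p\le z$ lies in every $\mathcal C_i$. By rule 3 it holds for $z\le c_0/H$. Put $\vartheta=\theta^{1/3}$. We shall find $c_1>0$, independent of $H$, such that

$$\mathcal H(\vartheta z)\ \Longrightarrow\ \mathcal H(z)\qquad\text{for }0<z\le c_1. \tag{17}$$

Fix $i\in J$ and $\phi$ with $|\phi|_p\le z$. For a small $\delta>0$, write $\phi=\phi'+\phi''$, where $\phi'$ retains the entries not exceeding $\delta z$. Then $|\phi''|_1\le\delta^{1-p}z$.

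Take independent copies $X_\omega$ of $X^i$. For $j\in J$, the sum
$$\sum_\omega\big(\phi'(\omega)X_\omega(j)/v_j\big)^p$$
has mean at most $\vartheta^{3p}z^p$ and variance at most $C\delta^pz^{2p}$. By Chebyshev's inequality we can fix $\delta$, independently of $H$, $z$, $\phi$ and $i$, so that with positive probability all these sums are at most $\vartheta^{2p}z^p$. Fix such a realization and set
$$\phi_j(\omega)=\frac{\phi'(\omega)X_\omega(j)}{\vartheta v_j}.$$

Then $|\phi_j|_p\le\vartheta z$, so $\phi_j\in\mathcal C_j$ by $\mathcal H(\vartheta z)$. Rule 2, homogeneity and $G_i(X_\omega)\ge v_i$ give $\phi'/\vartheta\in\mathcal C_i$. Rule 3 gives $\phi''/(1-\vartheta)\in\mathcal C_i$, provided
$$z\le c_1:=(1-\vartheta)c_0\delta^{p-1}.$$
By rule 1, $\phi\in\mathcal C_i$. This proves (17).

Finitely many applications of (17) give $\mathcal H(c_1)$. So the constant function $c_1H^{-1/p}$ lies in every $\mathcal C_i$. List the corresponding circuits, and add a node whose $i$th component is computed like the $i$th output component of the $i$th circuit. □

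## 5 Main results

**Proof of Theorem 1(i):** It suffices to treat $\xi$ close to $\alpha$. Choose $p$ and $\xi$ with $\lambda<\kappa r$. Then $\psi_n\to0$, so (14) implies (†), and then $E[V_n^\xi]\to0$. Hence there is a finite $z>0$ with

$$P(\|x_n\|>z)\to0. \tag{18}$$

Take any such $z$. Uniform integrability gives $E(\|x_n\|-z)^+\to0$. Since the delays are deterministic,
$$E(\|x_l^i\|-z)^+\le\sum_jE(\|x_{l-\tau_{ij}(l)}\|-z)^+\to0.$$
By (†) and the appendix, $E[\|U_n''\|^\xi]\le C\sum_lw_{n,l}^\xi\to0$. Thus $E\|U_n\|\to0$, and (9) yields
$$E(|x_n(i)|-\beta z)^+\le E\|U_n\|+\beta\sum_lw_{n,l}E(\|x_l^i\|-z)^+\to0.$$
So (18) holds with $(1+\beta)z/2$ in place of $z$. Repeating the argument shows that $x_n\to0$ in probability. As (†) holds for every $\xi<\alpha$, convergence in $\xi$th mean follows. □

**Proof of Theorem 1(ii):** By Lemma 4, $E\|x_n\|\le C+C\psi_n^{1/\xi}$. As $p\downarrow p^*$ and $\xi\uparrow\alpha$, the exponent $(\lambda-\kappa r)(1/\xi-1/p)$ tends to $\gamma(\lambda)$. □

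**Proof of Theorem 1(iii):** We may assume $\epsilon<\gamma(\lambda)$. Take $\alpha<p<q<p^*$. One of $G^\pm$ is not a $q$-contraction. Since the noise is symmetric, a change of sign lets us assume it is $G^+$. Take the circuit of Lemma 5, and put $\rho=c_1H^{-1/p}/2$. By (3), choosing $p$ close to $p^*$ and then $H>2$ large ensures that $\rho<1$ and

$$(\lambda-\kappa)\frac{\log\big(\rho\,(H/2)^{1/\alpha}\big)}{\log H}-\kappa\Big(1-\frac1\alpha\Big)>\gamma(\lambda)-\frac\epsilon2. \tag{19}$$

The circuit is now fixed.

*The delays.* Let $n$ be a large power of $4$, and put $\ell=\lceil n^\kappa\log^2n\rceil$. Let $K$ be the largest integer with $(H'+1)H^K\ell\le n^\lambda$. Thus $H^K=n^{\lambda-\kappa+o(1)}$.

Take the complete $H$-ary tree of height $K$. Starting at time $n$, allot consecutive blocks of length $\ell$ to its vertices, children before parents. A leaf gets one block. An internal vertex gets $H'$ blocks, one for each node of a copy of the circuit, in order. The inputs of this copy are represented by the last blocks of its children.

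Let $I=[s,e)$ represent node $t$, and let $i\in J$. By (10), we can split $I$ into possibly empty intervals $I_{i,\mathbf s}$ with
$$\hat\mu_i^I(\mathbf s):=\sum_{l\in I_{i,\mathbf s}}w_{e,l}=\mu_i^t(\mathbf s)+O(n^{-\kappa}).$$
During $I_{i,\mathbf s}$, processor $i$ reads component $j\in J$ from the end of the block representing $y^{s_j}$. Every other read during the allotted blocks is from time $n$.

Do this for every large power of $4$, with zero delays at all other times. The resulting delays are $\lambda$-admissible.

*Removing the past.* Put $\Xi_I=\sum_{l\in I}w_{e,l}S_{l+1}$. These vectors are independent. By (10) and (11), $\Xi_I$ has the law of $\sigma_IS_1$, where $\sigma_I=\Theta(n^{-\kappa(1-1/\alpha)})$. For $i\in J$, define $Y_I(i)=\Xi_I(i)$ on leaf blocks, and recursively
$$Y_I(i)=\sum_{\mathbf s}\hat\mu_i^I(\mathbf s)F_i(Y^{\mathbf s})+\Xi_I(i)$$
on the other blocks. Here $Y^{\mathbf s}$ is assembled as in (16).

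Let $\Delta$ be the largest value of $|x_e(i)-Y_I(i)|$ over all allotted blocks and all $i\in J$. Solving (1) over a block and using (10) and (12) gives $\Delta\le\epsilon_nZ_{2n}+\beta\max(\Delta,\|x_n\|)$. Hence

$$\Delta\le\|x_n\|+\frac{\epsilon_nZ_{2n}}{1-\beta}. \tag{20}$$

The last term tends to zero in probability. Define the *value* of a vertex to be $Y_I$ for its last block $I$. It depends only on the noise in the blocks of its own subtree.

*Passing an outlier upward.* There are $\delta\in(0,\min_Jv_j)$ and $h_*<\infty$ such that the following holds for $h\ge h_*$ and all large $n$:

(∗) Suppose one child of a vertex has value $\ge hv$, the other children have values $\ge-\delta h\mathbf 1$, and $\|\Xi_I\|\le1$ on the blocks of the vertex. Then the vertex has value $\ge\rho hv$.

To see this, use monotonicity to replace the inputs and the noises by their lower bounds, and divide by $h$. As $h,n\uparrow\infty$ and $\delta\downarrow0$, this finite computation converges, uniformly over vertices, to a test of the circuit. The output of that test is at least $2\rho v$, and $v$ is positive on $J$. This proves (∗).

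Now put
$$h_0=c_2n^{-\kappa(1-1/\alpha)}(H/2)^{K/\alpha},\qquad h_k=\rho^kh_0.$$
Let $q_k$ be the minimum, over vertices of height $k$, of the probability that the value is $\ge h_kv$. By (4), a small fixed $c_2>0$ ensures $q_0\ge2(H/2)^{-K}$ for large $n$. By (19), $h_K\ge n^{\gamma(\lambda)-\epsilon/2}\ge h_*$ for large $n$.

Suppose that at every vertex the value has norm $\ge\delta h_K$ with probability at most $1/(4H)$. At a vertex of height $k+1$, consider the event that

- child $\omega$ has value $\ge h_kv$,
- the other children have values of norm $<\delta h_K$, and
- $\|\Xi_I\|\le1$ on the blocks of the vertex.

These $H$ events are disjoint. By independence, each has probability at least
$$q_k\Big(1-\frac1{4H}\Big)^{H-1}(1-o(1))\ge\frac{q_k}2.$$
By (∗), $q_{k+1}\ge(H/2)q_k$. This gives $q_K\ge2$, which is impossible.

So some block, with end $e\le2n$, has $P(\|Y_I\|\ge\delta h_K)>1/(4H)$. By (20), for either $t=n$ or $t=e$,
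$$P(\|x_t\|\ge\delta h_K/3)\ge\frac1{10H}.$$
This holds for every large power $n$ of $4$, which proves the claim. □

## 6 Divergence of Q-learning with in-order delays

**Proof of Theorem 2:** Choose $\lambda_0\in[\kappa\alpha^*,\lambda)$ with $\gamma(\lambda_0)=\eta$. Then $\kappa<\lambda_0<1$.

*The delays.* Starting from a large integer $T_0$, define
$$K_k=\lfloor(\lambda_0-\kappa)\log_mT_k\rfloor,\qquad\ell_k=\lceil T_k^\kappa\log^2T_k\rceil,\qquad T_{k+1}=T_k+m^{K_k}\ell_k.$$
*Frame* $k$ is the interval $[T_k,T_{k+1})$. Divide it into $m^{K_k}$ blocks of length $\ell_k$. Label them, in lexicographic order, by the words of length $K_k$ over the set of actions.

There are no delays before $T_0$. During frame $0$, all reads are from time $T_0$. If $l$ lies in the block of frame $k\ge1$ labelled $\omega$, let $l-\tau_b(l)$ be the end of that block of frame $k-1$ whose label is a prefix of $b\omega$. We call these $m$ blocks the *children* of the block containing $l$.

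Prepending a letter and truncating both preserve lexicographic order, and the reads made in frame $k\ge1$ are from $(T_{k-1},T_k]$. So the delays are in order. They are $O(l^{\lambda_0}\log^2l)$, and hence $\lambda$-admissible if $T_0$ is large.

From now on we condition on $\{\Gamma_l\}$. All estimates will be uniform in its realization. Let $n$ be large and lie in frame $k$, and put $j^*=\lceil\log^2n\rceil$. Since $\lambda_0<1$, frames $k-j^*-1,\dots,k$ lie in $[n/2,2n]$. Their blocks therefore satisfy (10) and (11), and their labels have length $K$ or $K+1$, where $K:=K_k-1$. By (3) and (5),

$$g:=\beta m^{1/\alpha}>1,\qquad g^Kn^{-\kappa(1-1/\alpha)}=\Theta(n^\eta). \tag{21}$$

Solving (6) gives

$$Q_t(i)=\pi_tQ_0(i)+\sum_lw_{t,l}\Big[\bar r(i)+S_{l+1}(i)+\beta\sum_s\Gamma_l(i,s)\max_bQ_{l-\tau_b(l)}(s,b)\Big]. \tag{22}$$

*The upper bound.* Put $\hat U_t=\sum_lw_{t,l}S_{l+1}$. Splitting the sum at $l=t/2$ shows that $\sum_lw_{t,l}^\alpha\le Ct^{-\kappa(\alpha-1)}$. For a set $\mathcal E\subset[n/2,n]$, the union bound then gives
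$$P\Big(\max_{t\in\mathcal E}\|\hat U_t\|>y\Big)\le C|\mathcal E|\,n^{-\kappa(\alpha-1)}y^{-\alpha}.$$
So this maximum has $L^\xi$ norm at most $C|\mathcal E|^{1/\alpha}n^{-\kappa(1-1/\alpha)}$.

The weights $w_{n,\cdot}$ give mass at least $1-\epsilon_n$ to the block containing $n$ together with its predecessor. Let $\mathcal E_0=\{n\}$. For $j\ge1$, let $\mathcal E_j$ be the set of ends of the $j$th generation descendants of these two blocks. These descendants lie in at most two frames, so
$$|\mathcal E_j|\le2\min(m^j,m^{K+1}).$$
Iterating (22) $j^*$ times, and using (10) and (12), we obtain
$$\|Q_n\|\le C+C(\epsilon_n+\beta^{j^*})Z_n+\sum_{j<j^*}\beta^j\max_{t\in\mathcal E_j}\|\hat U_t\|.$$
The middle term tends to zero in $L^\xi$. Since $g>1>\beta$, the last term has $L^\xi$ norm at most $Cg^Kn^{-\kappa(1-1/\alpha)}$. By (21), this proves (7).

*The lower bound.* Fix $i$ and a sequence of actions $\mathbf b=(b_1,b_2,\dots)$. Define a backward chain from $n$ with $i_0=i$ as follows. After drawing $L_j$, draw $s$ from $\Gamma_{L_j}(i_j,\cdot)$, and set
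$$i_{j+1}=(s,b_{j+1}),\qquad N_{j+1}=L_j-\tau_{b_{j+1}}(L_j).$$
Iterate (22), bounding the successive maxima below by the actions $b_1,b_2,\dots$. This gives

$$Q_n(i)\ge-C_0+\sum_{l<n}\langle u_l^{\mathbf b},S_{l+1}\rangle,\qquad u_l^{\mathbf b}(i'):=\sum_j\beta^j\tilde P(L_j=l,\ i_j=i'). \tag{23}$$

The inequality holds simultaneously for all $\mathbf b$. We have $\sum_l|u_l^{\mathbf b}|_1\le1/(1-\beta)$. By Lemma 1(a), $\max_l|u_l^{\mathbf b}|_1\to0$ uniformly in $\mathbf b$. Therefore

$$\sup_{\mathbf b}\sum_l|u_l^{\mathbf b}|_1^\alpha\to0. \tag{24}$$

One of the two blocks used above, say $I$, contains $L_0$ with probability at least $1/3$. By (10), with probability at least $1/4$ we have both $L_0\in I$ and, for $1\le j<K$, $L_j$ in the block ending at $N_j$. On this event $N_K$ is the end of a block determined by $b_1,\dots,b_K$, whose label begins with $b_K\cdots b_1$. The $m^K$ choices of these letters give distinct blocks.

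By (11), there is thus a set $\mathcal L$ of at least $m^Kn^\kappa$ times, with a sequence $\mathbf b(l)$ for each $l\in\mathcal L$, such that
$$|u_l^{\mathbf b(l)}|_1\ge c\beta^Kn^{-\kappa}.$$

The scale parameter of the stable variable $\langle u,S_1\rangle$ is proportional to $E|\langle u,S_1\rangle|$. By hypothesis this is a norm in $u$, so it is comparable to $|u|_1$. Fix $y>0$. The events
$$E_l=\{\langle u_l^{\mathbf b(l)},S_{l+1}\rangle>2yn^\eta\},\qquad l\in\mathcal L,$$
are independent. By (21), for large $n$,
$$\sum_{l\in\mathcal L}P(E_l)\ge cm^Kn^\kappa\Big(\frac{\beta^Kn^{-\kappa}}{yn^\eta}\Big)^\alpha\ge c_3y^{-\alpha},$$
where $c_3>0$ does not depend on $y$. Raise the thresholds defining the $E_l$ so that the sum equals $c_3y^{-\alpha}$.

The remainder $R_l':=\sum_{l'\ne l}\langle u_{l'}^{\mathbf b(l)},S_{l'+1}\rangle$ is independent of $E_l$. By (24), it tends to zero in probability, uniformly in $l$. If $E_l$ occurs and $R_l'\ge-yn^\eta$, then (23) gives $Q_n(i)>yn^\eta-C_0$. Hence
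$$P(Q_n(i)\le yn^\eta-C_0)\le\prod_{l\in\mathcal L}(1-P(E_l))+\sum_{l\in\mathcal L}P(E_l)\,P(R_l'<-yn^\eta)\le e^{-c_3y^{-\alpha}}+o(1).$$
This is (8). □

## 7 Miscellaneous remarks

1. *Bounded iterates:* The discussion of delays in [2] assumes a.s. bounded iterates. Our counterexamples require $\kappa\alpha<1$. In that range, with $W_n=S_n$ nonzero, the second Borel–Cantelli lemma gives $\sup_na(n)\|S_{n+1}\|=\infty$ a.s. The iterates are then a.s. unbounded for any delays, so the convergence in Theorem 1(i) cannot be almost sure. Nothing here contradicts [2].

2. *A processor's own component:* As in [17], the term $-x_n(i)$ in (1) is current, while every argument of $F_i$ may be outdated. The delays in Theorem 1(iii) may be out of order and may have $\tau_{ii}\ne0$. In Theorem 2, suppose no state can move to itself in one step. Then the $i$th update uses no delayed value of component $i$, and we can take $\tau_{ii}=0$. The example then has exactly the form considered in [2], with $h(x)=F(x)-x$.

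3. *What is not covered:* We have not settled the borderline case $\lambda=\kappa\alpha^*$. Theorem 1(i) assumes that every component is updated at every step. It does not cover local clocks or delays that depend on the noise.

## Appendix: A martingale inequality in $L^p$

Let $1<\xi\le\min(p,2)$ and $p<\infty$. There is a constant $C_{p,\xi}$ such that, for every measure space and every finite martingale difference sequence $\{d_l\}$ with values in its $L^p$ space,

$$E\Big[\Big\|\sum_ld_l\Big\|_{L^p}^\xi\Big]\le C_{p,\xi}\sum_lE\big[\|d_l\|_{L^p}^\xi\big].$$

In other words, $L^p$ has martingale type $\xi$. See [13] and section 3.5 of [10]. Lemma 4 uses the fact that the constant does not depend on the measure.
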